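# A Short Proof of the Strong Converse Exponents Given by the Sandwiched Rényi Divergence of Order 1/2 to 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao determined the strong converse exponents of (a) smoothing of the max-relative entropy, (b) quantum privacy amplification, and (c) quantum information decoupling, for finite-dimensional systems under the fidelity or purified distance. In (b) and (c) the ideal state of the adversary or reference is optimized, and the formula for (c) is regularized. We prove all three theorems, in their original generality, by one short argument. A pigeonhole estimate shows that a single flat state accounts for the sandwiched Rényi divergence up to a small correction. A second-moment estimate handles this state, at a rate that the state itself dictates. Time sharing then reaches every prescribed rate. The log-Euclidean divergence, the universal symmetric state and the asymptotic coding theorems are not needed.

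## I. Introduction

A quantum Rényi divergence acquires an operational meaning when it gives the exact exponent of an information-processing task. The sandwiched Rényi divergence [2, 3],

$$
D^*_\alpha(\rho\|\sigma)=\frac{1}{\alpha-1}\log\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha ,
$$

received such a meaning for $\alpha>1$ soon after it was introduced. For $\frac12<\alpha<1$, this was achieved by Li and Yao [1], who found three strong converse exponents for finite-dimensional systems.

- **Smoothing of the max-relative entropy** in purified distance (Theorem 1). At rate $r$, the exponent is $\sup_\alpha\frac{1-\alpha}{\alpha}\{D^*_\alpha(\rho\|\sigma)-r\}$.
- **Quantum privacy amplification**, with the fidelity optimized over the adversary's ideal state (Theorem 2). At extraction rate $r\ge0$, the exponent is $\sup_\alpha\frac{1-\alpha}{\alpha}\{r-H^*_\alpha(X|E)_\rho\}$.
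- **Quantum information decoupling**, with the fidelity optimized over all product states (Theorem 3). At discarding rate $r\ge0$, with or without a catalyst, the exponent is $\sup_\alpha\frac{1-\alpha}{\alpha}\{I^{*,\rm reg}_\alpha(R:A)_\rho-2r\}$.

This paper gives a simpler proof of these formulas. The idea is to fix the Rényi order and leave the rate free. Describe a scheme by its cost $c$ and its loss $e=-\log F^2$, and put $s=\frac{1-\alpha}{\alpha}$. We show that, on $n$ copies, the infimum of $e+sc$ equals the corresponding Rényi expression up to $O(\log n)$. This requires only one good scheme, of whatever cost, and we obtain it from the largest term in a weighted list of eigenvalues. Since schemes can be run in parallel, the asymptotically achievable pairs $(c,e)$ form a convex region of the plane. The infima of $e+sc$ give its supporting lines, so they determine the exponent at every rate.

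*Prior works.* In [1], Theorem 1 is proved for commuting operators by the method of types, and then extended by pinching and an Uhlmann-type lemma. The achievability parts of Theorems 2 and 3 follow the two-stage method of Mosonyi and Ogawa [4]. The first stage gives a weaker, log-Euclidean exponent through a variational formula, Sion's theorem and an asymptotic coding theorem. The second improves it by pinching blocks with a universal symmetric state. Decoupling further requires a continuity bound for the conditional entropy and an exchange of the regularization with the supremum over $\alpha$. We replace these steps by Lemmas 4, 5 and 7 and two standard second-moment computations.

Later work treats other criteria, including a fixed marginal [5–8] and the trace distance [9, 10]. The recent decoupling results [7, 8] retain the log-Euclidean method. We know of no proof of the three formulas above other than that of [1].

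Several of our ingredients are known.

- The Hölder argument for optimality is due to Leditzky, Wilde and Datta [11] and Wang and Wilde [12]. We combine it with the usual Uhlmann arguments from one-shot converses [1, 13, 14].
- Grouping eigenvalues into few classes is familiar from [13, 15, 16]. The harmonic sum in Lemma 4 is the usual comparison of weak and strong $\ell^p$ quasi-norms.
- The second-moment estimates are those behind leftover hashing [17] and decoupling [18].
- Time sharing and supporting lines are classical, and reading Rényi quantities from supporting lines goes back to Csiszár's cutoff rates [19]. Time sharing is also used to prove convexity of a fidelity exponent in [20, Sec. 7.2.2].

Our contribution is the reduction to one flat state at a free rate, and the resulting proof of the three theorems.

## II. Preliminaries

### A. Basic notation

All Hilbert spaces are finite-dimensional, and logarithms are to base 2. States have unit trace, and subnormalized states have trace at most one. We write $|A|$ for the dimension of a system, $\pi_A$ for its maximally mixed state, and $\|\cdot\|_p$ for the Schatten norms. For $X,Y\ge0$, the fidelity is

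$$
F(X,Y)=\|\sqrt X\sqrt Y\|_1=\operatorname{Tr}(\sqrt Y X\sqrt Y)^{1/2}.
$$

When one argument is a state and the other is subnormalized, this agrees with the generalized fidelity of [1].

We use the following textbook facts [21, 22].

1. For $0<t\le1$, the map $X\mapsto X^t$ is operator monotone, and $\operatorname{Tr}(X+Y)^t\le\operatorname{Tr}X^t+\operatorname{Tr}Y^t$ for $X,Y\ge0$.
2. The fidelity is multiplicative under tensor products and does not decrease under channels. For states, $F(\rho,\omega)\ge1-\frac12\|\rho-\omega\|_1$.
3. (Uhlmann's theorem.) Given states $\rho_{AB}$ and $\omega_A$, some extension $\eta_{AB}$ of $\omega_A$ satisfies $F(\rho_{AB},\eta_{AB})=F(\rho_A,\omega_A)$.

### B. Quantum Rényi divergences and entropies

For $\alpha\in[\frac12,1)$ we always write

$$
s=\frac{1-\alpha}{\alpha}\in(0,1],\qquad\text{so that}\qquad \frac1\alpha=1+s .
$$

For a state $\rho$ and an operator $\sigma\ge0$, set

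$$
W_s(\rho\|\sigma):=2^{-sD^*_\alpha(\rho\|\sigma)}
=\big[\operatorname{Tr}(\sqrt\rho\,\sigma^s\sqrt\rho)^\alpha\big]^{1+s}
=\|\sqrt\rho\,\sigma^{s/2}\|_{2\alpha}^2 .
$$

This vanishes exactly when the supports are orthogonal, in which case $D^*_\alpha=+\infty$. It is multiplicative under tensor products, and $W_1=F^2$. By operator monotonicity,

$$
\sigma\le t\sigma'\quad\Longrightarrow\quad W_s(\rho\|\sigma)\le t^s\,W_s(\rho\|\sigma')\qquad(t>0).\tag{1}
$$

The induced quantities, with minima taken over states, are

$$
H^*_\alpha(X|E)_\rho=-\min_{\sigma_E}D^*_\alpha(\rho_{XE}\|\mathbb 1_X\otimes\sigma_E),\qquad
I^*_\alpha(R:A)_\rho=\min_{\sigma_R,\sigma_A}D^*_\alpha(\rho_{RA}\|\sigma_R\otimes\sigma_A),
$$

$$
I^{*,\rm reg}_\alpha(R:A)_\rho=\lim_{n\to\infty}\frac1n I^*_\alpha(R^n:A^n)_{\rho^{\otimes n}} .
$$

They are finite, and the limit exists by subadditivity. We import one further property of Rényi quantities, the standard additivity relation [14, Chap. 5]

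$$
H^*_\alpha(X^n|E^n)_{\rho^{\otimes n}}=nH^*_\alpha(X|E)_\rho\qquad(\alpha\ge\tfrac12).\tag{2}
$$

It is also used in [1], and serves only to put Theorem 2 in single-letter form.

## III. Problems and Main Results

The definitions and theorems of this section are those of [1]. Terms with $\alpha=1$ are zero. The proofs also show that each supremum can be restricted to $\frac12<\alpha<1$.

### A. Smoothing of the max-relative entropy

For a state $\rho$, an operator $\sigma\ge0$ and $\lambda\in\mathbb R$, the smoothing quantity is

$$
\epsilon(\rho\|\sigma,\lambda)=\min\Big\{\sqrt{1-F^2(\rho,\tau)}\ \Big|\ 0\le\tau\le2^\lambda\sigma,\ \operatorname{Tr}\tau\le1\Big\}.
$$

**Theorem 1.** *For every state $\rho$, every $\sigma\ge0$ and every $r\in\mathbb R$,*

$$
\lim_{n\to\infty}\frac{-1}{n}\log\big(1-\epsilon(\rho^{\otimes n}\|\sigma^{\otimes n},nr)\big)
=\sup_{\frac12\le\alpha<1}\frac{1-\alpha}{\alpha}\big\{D^*_\alpha(\rho\|\sigma)-r\big\}.
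$$

### B. Quantum privacy amplification

Let $\rho_{XE}=\sum_xp_x|x\rangle\langle x|\otimes\rho^x_E$ be a classical-quantum (CQ) state. A function $f:\mathcal X\to\mathcal Z$ acts on $X$ through the channel $\mathcal P_f(\cdot)=\sum_x|f(x)\rangle\langle x|(\cdot)|x\rangle\langle f(x)|$. Its performance is

$$
\mathfrak P^{\rm pa}(\rho_{XE},f)=\max_{\omega_E}F^2\big(\mathcal P_f(\rho_{XE}),\pi_Z\otimes\omega_E\big),
$$

where $\omega_E$ ranges over states. The strong converse exponent is an infimum over sequences $f_n:\mathcal X^n\to\mathcal Z_n$:

$$
E^{\rm pa}_{\rm sc}(\rho_{XE},r)=\inf\Big\{\limsup_n\frac{-1}{n}\log\mathfrak P^{\rm pa}(\rho_{XE}^{\otimes n},f_n)\ \Big|\ \liminf_n\frac1n\log|\mathcal Z_n|\ge r\Big\}.
$$

**Theorem 2.** *For every CQ state $\rho_{XE}$ and every $r\ge0$,*

$$
E^{\rm pa}_{\rm sc}(\rho_{XE},r)=\sup_{\frac12\le\alpha\le1}\frac{1-\alpha}{\alpha}\big\{r-H^*_\alpha(X|E)_\rho\big\}.
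$$

### C. Quantum information decoupling

A decoupling scheme $\mathcal D$ for $\rho_{RA}$ attaches a catalyst $\sigma_{A'}$, applies a unitary $U:\mathcal H_{AA'}\to\mathcal H_{\bar A\tilde A}$, and discards $\tilde A$. Its performance, maximized over states $\omega_R$ and $\omega_{\bar A}$, is

$$
\mathfrak P^{\rm dec}(\rho_{RA},\mathcal D)=\max_{\omega_R,\omega_{\bar A}}F^2\big(\operatorname{Tr}_{\tilde A}[U(\rho_{RA}\otimes\sigma_{A'})U^\dagger],\ \omega_R\otimes\omega_{\bar A}\big).
$$

The scheme is *standard* if the catalyst is pure. Every isometry $\mathcal H_A\to\mathcal H_{\bar A\tilde A}$ gives a standard scheme: enlarge $\bar A$ until $|A|$ divides $|\bar A|$, and extend the isometry to a unitary. The strong converse exponent is

$$
E^{\rm dec}_{\rm sc}(\rho_{RA},r)=\inf\Big\{\limsup_n\frac{-1}{n}\log\mathfrak P^{\rm dec}(\rho_{RA}^{\otimes n},\mathcal D_n)\ \Big|\ \limsup_n\frac1n\log|\tilde A_n|\le r\Big\}.
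$$

**Theorem 3.** *For every state $\rho_{RA}$ and every $r\ge0$,*

$$
E^{\rm dec}_{\rm sc}(\rho_{RA},r)=\sup_{\frac12\le\alpha\le1}\frac{1-\alpha}{\alpha}\big\{I^{*,\rm reg}_\alpha(R:A)_\rho-2r\big\}.
$$

*The same formula holds when only standard schemes are allowed.*

## IV. Tools Common to the Three Proofs

### A. Reduction to one flat state

The achievability parts rest on the following pigeonhole estimate.

**Lemma 4.** *Let $s\in(0,1]$, let $\rho$ be a state in dimension $d$, and put $\ell=1+\log d$. Suppose that $0\le\sigma\le\sum_{j=1}^Lq_j\Pi_j$, with $q_j>0$ and mutually orthogonal projections $\Pi_j$, and that $W_s(\rho\|\sigma)>0$. Then there are an index $j$, an integer $k\ge1$, a number $w>0$ and a state $\tau$ such that*

$$
\tau\le\frac{\Pi_j}{k},\qquad \Pi_j\rho\,\Pi_j\ge w\tau,\qquad W_s(\rho\|\sigma)\le(L\ell)^2\,w\,(kq_j)^s .
$$

*In particular, $\operatorname{Tr}\tau^2\le1/k$ and $k\le\operatorname{rank}\Pi_j$.*

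**Proof.** Let $p_{j,1}\ge p_{j,2}\ge\cdots$ be the nonzero eigenvalues of $\Pi_j\rho\Pi_j$, which are also those of $\sqrt\rho\,\Pi_j\sqrt\rho$. By (1), subadditivity of $\operatorname{Tr}X^\alpha$, and $\sum_{k\le d}1/k\le\ell$,

$$
W_s(\rho\|\sigma)^\alpha\le\operatorname{Tr}\Big(\sum_jq_j^s\sqrt\rho\,\Pi_j\sqrt\rho\Big)^\alpha
\le\sum_{j,k}(q_j^sp_{j,k})^\alpha
\le L\ell\,\max_{j,k}\,k\,(q_j^sp_{j,k})^\alpha .
$$

Take a maximizing pair $(j,k)$. Let $\tau$ be maximally mixed on the first $k$ eigenvectors of $\Pi_j\rho\Pi_j$, and let $w=kp_{j,k}$. The first two claims hold by construction. For the third, raise the display to the power $1+s\le2$. ∎

Every state $\sigma$ in dimension $d$ admits such a bound with $L\le1+\log d$. Indeed, its $i$-th largest eigenvalue is at most $1/i$. Grouping the eigenvectors with $2^j\le i<2^{j+1}$ gives

$$
\sigma\le\sum_{j=0}^{\lfloor\log d\rfloor}2^{-j}\Pi_j,\qquad\operatorname{rank}\Pi_j\le2^j .\tag{3}
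$$

The next lemma carries a fidelity bound from the flat state back to the original one.

**Lemma 5.** *Let $\xi,\zeta,\omega$ be states and $Q$ a projection. Suppose that $\omega=Q\omega Q$ and $Q\xi Q\ge w\zeta$, where $w>0$. Then $F^2(\xi,\omega)\ge wF^2(\zeta,\omega)$. If also $\|\zeta-\omega\|_2^2\le1/\operatorname{rank}Q$, then $F^2(\xi,\omega)\ge w/4$.*

**Proof.** The first claim follows from $\sqrt\omega\,\xi\sqrt\omega\ge w\sqrt\omega\,\zeta\sqrt\omega$. For the second, $\zeta-\omega$ is supported in $Q$, so the Cauchy–Schwarz inequality gives $\|\zeta-\omega\|_1\le1$. Hence $F(\zeta,\omega)\ge\frac12$. ∎

### B. An upper bound on the fidelity

For the optimality parts, a special case of the inequality of [11, 12] suffices.

**Lemma 6.** *Let $s\in(0,1]$, let $\rho$ be a state, and let $\tau$ be a subnormalized state with $\tau\le t\sigma$, where $t>0$. Then $F^2(\rho,\tau)\le t^sW_s(\rho\|\sigma)$.*

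**Proof.** For $s<1$, Hölder's inequality with $\frac1{2\alpha}+\frac{1-s}2=1$ gives

$$
F^2(\rho,\tau)\le\|\sqrt\rho\,\tau^{s/2}\|^2_{2\alpha}\,\|\tau^{(1-s)/2}\|^2_{2/(1-s)}\le W_s(\rho\|\tau).
$$

For $s=1$, the two ends are equal. Now apply (1). ∎

### C. Time sharing

Consider nonempty sets $K_n\subseteq\mathbb R\times[0,\infty)$, $n\ge1$, satisfying

$$
K_n+[0,\infty)^2\subseteq K_n,\qquad K_m+K_n\subseteq K_{m+n}.\tag{4}
$$

In the applications, $(c,e)\in K_n$ means that some scheme on $n$ copies has cost at most $c$ and performance at least $2^{-e}$. For any $s\ge0$, define

$$
g_n(s)=\inf_{(c,e)\in K_n}(e+sc),\qquad g(s)=\lim_n\frac{g_n(s)}n=\inf_n\frac{g_n(s)}n\in[-\infty,\infty).
$$

The limit exists and equals the infimum because $g_n(s)$ is subadditive in $n$.

**Lemma 7.** *Let $u\in\mathbb R$. Suppose that $g(1)>-\infty$ and that $g(s)-su\le g(1)-u$ for all $s>1$. Then*

$$
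\gamma:=\sup_{0<s<1}\{g(s)-su\}=\sup_{s\ge0}\{g(s)-su\}\tag{5}
$$

*is finite, and the following hold.*

*(i) Every sequence $(c_n,e_n)\in K_n$ with $\limsup c_n/n\le u$ has $\liminf e_n/n\ge\gamma$.*

*(ii) Some sequence $(c_n,e_n)\in K_n$ has $c_n/n\to u$ and $e_n/n\to\gamma$.*

**Proof.** The function $\phi(s)=g(s)-su$ is an infimum of affine functions. It is therefore bounded above on $[0,1]$, and there it satisfies $\phi(s)\ge(1-s)\phi(0)+s\phi(1)$. Since $\phi(0)\ge0$ and $\phi(1)$ are finite, $\gamma$ is finite and at least $\max\{\phi(0),\phi(1)\}$. With the hypothesis for $s>1$, this proves (5). Claim (i) follows from $e_n/n\ge g(s)-sc_n/n$.

For (ii), let

$$
\mathcal C=\{x\in\mathbb R^2\mid\operatorname{dist}(x,K_n/n)\to0\}.
$$

Equivalently, $\mathcal C$ consists of the limits of sequences $x_n/n$ with $x_n\in K_n$. It is closed, and it is stable under increasing either coordinate. Two more properties follow from (4).

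- It is convex. If $x_n/n\to x$, $y_n/n\to y$ and $0<\theta<1$, then $(x_{\lfloor\theta n\rfloor}+y_{n-\lfloor\theta n\rfloor})/n\to\theta x+(1-\theta)y$.
- It contains every $K_m/m$. For $x\in K_m$ and $y\in K_1$, use the points $\lfloor n/m\rfloor x+(n\bmod m)y\in K_n$.

Suppose that $(u,\gamma)\notin\mathcal C$. Strict separation in the plane gives real numbers $s,t$ and $\delta>0$ with

$$
sc+te\ge su+t\gamma+\delta\qquad\text{for all }(c,e)\in\mathcal C .
$$

Stability under increasing the coordinates forces $s,t\ge0$. Since $e\ge0$ on $\mathcal C$, we may increase $t$ slightly at the price of halving $\delta$. After rescaling, we may thus assume $t=1$. Applying the inequality to all the sets $K_m/m$ gives $g(s)-su\ge\gamma+\delta$, which contradicts (5). ∎

## V. Proof of the Strong Converse Exponent for Smoothing the Max-Relative Entropy

**Proof of Theorem 1.** If $\rho$ and $\sigma$ have orthogonal supports, both sides are $+\infty$. Assume they do not. Let $K_n$ consist of the pairs $(c,e)$ for which some subnormalized state $\tau\le2^c\sigma^{\otimes n}$ has $F^2(\rho^{\otimes n},\tau)\ge2^{-e}$. Taking tensor products verifies (4).

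Fix $s\in(0,1]$. Apply Lemma 4 to $\rho^{\otimes n}$ and the spectral decomposition of $\sigma^{\otimes n}$. If $\sigma$ acts in dimension $d$, then $L\le(n+1)^d$ and $\ell=1+n\log d$. The resulting state satisfies $\tau\le\sigma^{\otimes n}/(kq_j)$. Lemma 5 with $\zeta=\omega=\tau$ gives $F^2(\rho^{\otimes n},\tau)\ge w$. Thus $(-\log(kq_j),-\log w)\in K_n$, and

$$
nsD^*_\alpha(\rho\|\sigma)\le g_n(s)\le nsD^*_\alpha(\rho\|\sigma)+2\log(L\ell),
$$

where the lower bound is Lemma 6. Hence $g(s)=sD^*_\alpha(\rho\|\sigma)$.

Replacing $\tau$ by $2^{-t}\tau$ shows that

$$
(c,e)\in K_n,\quad t\ge0\quad\Longrightarrow\quad(c-t,e+t)\in K_n.\tag{6}
$$

So $g(s)=-\infty$ for $s>1$. Lemma 7 applies with $u=r$, and $\gamma$ is the right-hand side of the theorem.

Let $e_n^*=\min\{e\mid(nr,e)\in K_n\}$. Part (i) gives $\liminf e^*_n/n\ge\gamma$. For the sequence in part (ii), (4) and (6) give $e_n^*\le e_n+|c_n-nr|$. Therefore $e_n^*/n\to\gamma$. Finally,

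$$
1-\epsilon(\rho^{\otimes n}\|\sigma^{\otimes n},nr)=1-\sqrt{1-2^{-e_n^*}}
$$

lies between $2^{-e_n^*-1}$ and $2^{-e_n^*}$. ∎

## VI. Proof of the Strong Converse Exponent for Quantum Privacy Amplification

We first prove a one-shot statement in which the key length is free.

**Proposition 8.** *Let $\rho_{XE}$ be a CQ state, $s\in(0,1]$ and $\ell=1+\log(|X||E|)$. Then*

$$
\frac{2^{sH^*_\alpha(X|E)_\rho}}{8\ell^4}\le\sup_{\mathcal Z,\,f}\,|\mathcal Z|^s\,\mathfrak P^{\rm pa}(\rho_{XE},f)\le2^{sH^*_\alpha(X|E)_\rho}.
$$

### A. Proof of the achievability part

Choose $\sigma_E$ attaining $H^*_\alpha(X|E)_\rho$, bound it by (3), and apply Lemma 4 to $\rho_{XE}$ and $\mathbb 1_X\otimes\sigma_E$, with $L\le\ell$. We obtain a projection $\Pi=\mathbb 1_X\otimes\Pi_E$, an integer $b\ge\operatorname{rank}\Pi_E$, and $k,w,\tau$ such that

$$
\tau\le\Pi/k,\qquad\Pi\rho\Pi\ge w\tau,\qquad2^{sH^*_\alpha(X|E)_\rho}\le\ell^4w\,(k/b)^s .\tag{7}
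$$

Take $|\mathcal Z|=M:=\max\{1,\lfloor k/b\rfloor\}$, so that $M\ge k/(2b)$. There is a function $f$ with

$$
\|\mathcal P_f(\tau)-\pi_Z\otimes\tau_E\|_2^2\le\frac1{Mb}.
$$

Indeed, if $M=1$, the left side vanishes. Otherwise, Lemma 10 in the Appendix gives an $f$ for which it is at most $1/k\le1/(Mb)$.

The projection $Q=\mathbb 1_Z\otimes\Pi_E$ has rank at most $Mb$, supports $\pi_Z\otimes\tau_E$, and satisfies

$$
Q\,\mathcal P_f(\rho)\,Q=\mathcal P_f(\Pi\rho\Pi)\ge w\,\mathcal P_f(\tau).
$$

Lemma 5 gives $\mathfrak P^{\rm pa}(\rho,f)\ge w/4$. Thus $M^s\mathfrak P^{\rm pa}(\rho,f)\ge w(k/b)^s/8$, and (7) proves the lower bound. ∎

### B. Proof of the optimality part

Fix $f$ and $\omega_E$, and put $M=|\mathcal Z|$. The state

$$
\hat\rho_{XZE}=\sum_xp_x|x,f(x)\rangle\langle x,f(x)|\otimes\rho_E^x
$$

extends $\mathcal P_f(\rho)$. By Uhlmann's theorem, $\pi_Z\otimes\omega_E$ has an extension $\eta_{XZE}$ with $F(\hat\rho,\eta)=F(\mathcal P_f(\rho),\pi_Z\otimes\omega_E)$. The blocks $\eta_{x,z}=\langle x,z|\eta|x,z\rangle\ge0$ satisfy $\sum_x\eta_{x,z}=\omega_E/M$. Hence

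$$
\tau:=\sum_x|x\rangle\langle x|\otimes\eta_{x,f(x)}\le M^{-1}\,\mathbb 1_X\otimes\omega_E,\qquad\operatorname{Tr}\tau\le1 .
$$

Dephasing $X$ and $Z$ gives

$$
F(\hat\rho,\eta)\le\sum_xF(p_x\rho^x_E,\eta_{x,f(x)})=F(\rho_{XE},\tau).
$$

By Lemma 6, the square of the last expression is at most $M^{-s}2^{sH^*_\alpha(X|E)_\rho}$. ∎

### C. Last step

**Proof of Theorem 2.** Let $K_n$ consist of the pairs $(c,e)$ for which some $f:\mathcal X^n\to\mathcal Z$ has $-\log|\mathcal Z|\le c$ and $\mathfrak P^{\rm pa}(\rho^{\otimes n},f)\ge2^{-e}$. Products of functions and of ideal states verify (4).

On $n$ copies we have $\ell=O(n)$. Proposition 8 and (2) therefore give $g(s)=-sH^*_\alpha(X|E)_\rho$ for $0<s\le1$.

A constant function into a set of size $M$ shows that $(-\log M,\log M)\in K_n$ for every $M\ge1$. Hence $g(0)=0$, and $g(s)=-\infty$ for $s>1$. Lemma 7 with $u=-r$ gives the theorem. ∎

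## VII. Proof of the Strong Converse Exponent for Quantum Information Decoupling

The argument parallels that of Section VI, with a random unitary in place of a random function.

**Proposition 9.** *Let $\rho_{RA}$ be a state, $s\in(0,1]$ and $\ell=1+\log(|R||A|)$. Then*

$$
\frac{2^{-sI^*_\alpha(R:A)_\rho}}{16\,\ell^6}\le\sup_{\mathcal D}\,|\tilde A|^{-2s}\,\mathfrak P^{\rm dec}(\rho_{RA},\mathcal D)\le2^{-sI^*_\alpha(R:A)_\rho},
$$

*whether $\mathcal D$ ranges over all schemes or over standard schemes.*

### A. Proof of the achievability part

Choose $\sigma_R,\sigma_A$ attaining $I^*_\alpha(R:A)_\rho$, bound each by (3), and apply Lemma 4 to $\rho_{RA}$ and $\sigma_R\otimes\sigma_A$, with $L\le\ell^2$. We obtain a projection $\Pi=\Pi_R\otimes\Pi_A$, powers of two $b\ge\operatorname{rank}\Pi_R$ and $a\ge\operatorname{rank}\Pi_A$, and $k,w,\tau$ such that

$$
\tau\le\Pi/k,\qquad\Pi\rho\Pi\ge w\tau,\qquad2^{-sI^*_\alpha(R:A)_\rho}\le\ell^6w\Big(\frac k{ab}\Big)^s .\tag{8}
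$$

Let $M$ be the least power of two that is at least $\min\{a,\sqrt{ab/k}\}$. Since $k\le ab$, the number $M$ is an integer dividing $a$, and $M^2\le4ab/k$. Take systems $\tilde A$ and $B$ of dimensions $M$ and $a/M$.

There is an operator $V:\mathcal H_A\to\mathcal H_{B\tilde A}$ with $V^\dagger V=\Pi_A$ such that the state $\zeta=\operatorname{Tr}_{\tilde A}[V\tau V^\dagger]$ satisfies

$$
\|\zeta-\tau_R\otimes\pi_B\|_2^2\le\frac{M}{ab}=\frac1{b|B|}.
$$

To find it, embed the range of $\Pi_A$ in $\mathcal H_{B\tilde A}$ and then apply the unitary of Lemma 11 in the Appendix. If $M=a$, then $B$ is trivial and the left side vanishes. Otherwise $M^2\ge ab/k$, and the left side is at most $1/(Mk)\le M/(ab)$.

Put $\mathcal H_{\bar A}=\mathcal H_B\oplus\ker\Pi_A$, and define the isometry

$$
U\psi=V\psi+\big((\mathbb 1-\Pi_A)\psi\big)\otimes|0\rangle_{\tilde A}.
$$

It gives a standard scheme $\mathcal D$. Let $\Pi_B$ project $\mathcal H_{\bar A}$ onto $\mathcal H_B$. The projection $Q=\Pi_R\otimes\Pi_B$ has rank at most $b|B|$ and supports $\tau_R\otimes\pi_B$. Since $\Pi_BU=V\Pi_A$,

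$$
Q\operatorname{Tr}_{\tilde A}[U\rho U^\dagger]\,Q=\operatorname{Tr}_{\tilde A}[V\Pi\rho\Pi V^\dagger]\ge w\zeta .
$$

Lemma 5 gives $\mathfrak P^{\rm dec}(\rho,\mathcal D)\ge w/4$. Thus $M^{-2s}\mathfrak P^{\rm dec}(\rho,\mathcal D)\ge\frac{w}{16}\big(\frac{k}{ab}\big)^s$, and (8) proves the lower bound. ∎

### B. Proof of the optimality part

Fix any scheme $(\sigma_{A'},U)$ and states $\omega_R,\omega_{\bar A}$ attaining its performance, and put $M=|\tilde A|$. By Uhlmann's theorem, $\omega_R\otimes\omega_{\bar A}$ has an extension $\eta_{R\bar A\tilde A}$ with

$$
\mathfrak P^{\rm dec}(\rho,\mathcal D)=F^2\big(U(\rho\otimes\sigma_{A'})U^\dagger,\eta\big).
$$

Averaging $\eta$ over the $M^2$ Weyl unitaries on $\tilde A$ replaces that system by $\pi_{\tilde A}$. One of these unitaries is the identity, so

$$
\eta\le M^2\,\omega_R\otimes\omega_{\bar A}\otimes\pi_{\tilde A}.
$$

Apply the channel $\mathcal N(\cdot)=\operatorname{Tr}_{A'}[U^\dagger(\cdot)U]$. The state $\tau=\mathcal N(\eta)$ satisfies

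$$
\mathfrak P^{\rm dec}(\rho,\mathcal D)\le F^2(\rho_{RA},\tau),\qquad\tau\le M^2\,\omega_R\otimes\mathcal N(\omega_{\bar A}\otimes\pi_{\tilde A}).
$$

By Lemma 6, the performance is at most $M^{2s}2^{-sI^*_\alpha(R:A)_\rho}$. ∎

### C. Last step

**Proof of Theorem 3.** Fix either class of schemes. Let $K_n$ consist of the pairs $(c,e)$ for which some scheme in that class has $2\log|\tilde A|\le c$ and $\mathfrak P^{\rm dec}(\rho^{\otimes n},\mathcal D)\ge2^{-e}$. Tensor products of schemes and of ideal states verify (4).

Proposition 9, applied to $\rho^{\otimes n}$, gives

$$
g_n(s)=sI^*_\alpha(R^n:A^n)_{\rho^{\otimes n}}+O(\log n),\qquad 0<s\le1.
$$

Hence $g(s)=sI^{*,\rm reg}_\alpha(R:A)_\rho$ on this interval.

Discarding everything gives performance one, so $g(0)=0$. Discarding nothing gives $\big(0,I^*_{1/2}(R^n:A^n)_{\rho^{\otimes n}}\big)\in K_n$, because $D^*_{1/2}=-\log F^2$. Thus $g(s)\le g(1)$ for $s>1$. As $r\ge0$, Lemma 7 applies with $u=2r$ and gives the theorem. ∎

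**Remark.** By the two parts of Lemma 7, the infima defining $E^{\rm pa}_{\rm sc}$ and $E^{\rm dec}_{\rm sc}$ are attained. Their values do not change if the decay of the performance is measured with $\liminf$.

## VIII. Conclusion and Discussion

The three exponents follow from the same two steps: selecting one flat state at a free rate, and time sharing. No regularity in $\alpha$ has to be established separately, so the regularized mutual information is as easy to handle as the divergence itself. Propositions 8 and 9 also give the unregularized quantities a one-shot operational meaning, up to factors polylogarithmic in the dimension.

The argument does not remove the regularization in Theorem 3, although $I^*_\alpha$ is known to be additive for $\alpha\ge\frac23$ [23]. It also relies on the freedom to choose $\tau_E$ or $\tau_R$ as the ideal marginal, so it does not by itself give the fixed-marginal exponents of [5–8].

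## Appendix: Auxiliary Lemmas

For completeness, we prove the two standard second-moment estimates [17, 18].

**Lemma 10.** *For every state $\tau_{XE}$ and every finite nonempty set $\mathcal Z$, some $f:\mathcal X\to\mathcal Z$ satisfies*

$$
\|\mathcal P_f(\tau)-\pi_Z\otimes\tau_E\|_2^2\le\operatorname{Tr}\tau^2 .
$$

**Proof.** With $\tau_x=\langle x|\tau|x\rangle$, the left side equals

$$
\sum_{x,x'}\Big(\delta_{f(x),f(x')}-\frac1{|\mathcal Z|}\Big)\operatorname{Tr}\tau_x\tau_{x'} .
$$

For a uniformly random $f$, the terms with $x\ne x'$ have mean zero. The remaining terms sum to at most $\sum_x\operatorname{Tr}\tau_x^2\le\operatorname{Tr}\tau^2$. ∎

**Lemma 11.** *Let $\tau$ be a state on $RB\tilde A$, and let $M=|\tilde A|$. Some unitary $U$ on $B\tilde A$ satisfies*

$$
\big\|\operatorname{Tr}_{\tilde A}[U\tau U^\dagger]-\tau_R\otimes\pi_B\big\|_2^2\le\frac{\operatorname{Tr}\tau^2}{M}.
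$$

**Proof.** Put $a=|B|M$. The case $a=1$ is trivial, so assume $a>1$. The traceless operators on $B\tilde A$, with the Hilbert–Schmidt inner product, form a space of dimension $a^2-1$ on which unitary conjugation acts irreducibly. On this space, $\Gamma(Y)=(\operatorname{Tr}_{\tilde A}Y)\otimes\pi_{\tilde A}$ is an orthogonal projection of rank $|B|^2-1$. By Schur's lemma, the Haar average of its conjugates is $\frac{|B|^2-1}{a^2-1}$ times the identity. Hence, for traceless $Y$,

$$
\mathbb E_U\big\|\operatorname{Tr}_{\tilde A}[UYU^\dagger]\big\|_2^2
=M\,\mathbb E_U\big\|\Gamma(UYU^\dagger)\big\|_2^2
=M\,\frac{|B|^2-1}{a^2-1}\|Y\|_2^2\le\frac{\|Y\|_2^2}{M}.
$$

Let $\Delta=\tau-\tau_R\otimes\pi_{B\tilde A}$. Its blocks $\langle i|_R\,\Delta\,|i'\rangle_R$ in an orthonormal basis of $R$ are traceless. Apply the estimate to each block and sum. The claim follows from $\|\Delta\|_2^2=\operatorname{Tr}\tau^2-\frac1a\operatorname{Tr}\tau_R^2\le\operatorname{Tr}\tau^2$. ∎
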